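\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\SL}{\widetilde{L}}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\fac}{factor}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Simple Approximation Scheme for Core Tensor Shapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

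\begin{document}
\maketitle

\begin{abstract}
This work revisits the \emph{Tucker packing problem}, which models the choice
of a core shape for a Tucker decomposition with a limited number of parameters.
Ghadiri, Fahrbach, Fu, and Mirrokni (2023) gave a polynomial-time approximation
scheme for it by splitting the budget and calling an approximation scheme for
matroids with two knapsack constraints. We give a short proof of their theorem
from first principles, using one induction and one count. The algorithm is a
dynamic program that finds a $(1-\eps)$-approximation in time $O(NM^4/\eps)$,
where $N$ is the order of the tensor and $M$ is the number of input values.
It is therefore a \emph{fully} polynomial-time approximation scheme, whose
existence was left open in that work. The argument also extends to
\emph{tree tensor networks}.
\end{abstract}

\section{Introduction}

Tucker decomposition is a standard way to compress multiway data
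\citep{kolda}. It replaces an $I_1\times\dots\times I_N$ tensor by a core tensor
of shape $\br=(R_1,\dots,R_N)$ and $N$ factor matrices, which together have
$\prod_n R_n+\sum_n I_nR_n$ entries. Given a storage budget, one has to decide
how much rank each dimension receives, and the number of options can grow
exponentially with $N$.

\citet{ghadiri} turned this decision into a packing problem on higher-order
singular values. Their main theorem is a polynomial-time approximation scheme
(PTAS) for that problem. Since the budget constraint adds a product to a sum,
they guess how the budget is divided between the two terms, treating small and
large ranks separately. After taking logarithms, each guess becomes a matroid
problem with two knapsack constraints. They solve it with the PTAS of
\citet{grandoni}, which rests on enumeration, linear programming, and a
structure theorem for faces of matroid polytopes. We consider the following
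question:
\begin{quote}
\emph{Can a near-optimal core shape be found directly, without dividing the
budget in advance?}
\end{quote}
It can, because the factor matrix cost is a polynomially bounded integer.
A dynamic program can afford to record this cost exactly, record the objective
approximately, and minimize the size of the core.

\subsection{Our contributions and techniques}

\begin{enumerate}
\item We give a self-contained proof of the main theorem of \citet{ghadiri},
restated as Theorem~\ref{thm:ptas}. The whole proof is in
Section~\ref{sec:fptas}. It needs no budget splits, no distinction between
small and large ranks, and no outside result.

\item The same proof gives a fully polynomial-time approximation scheme (FPTAS).
With $M=\sum_n I_n$, the running time improves from $M^{O(1/\eps)}$ to
$O(NM^4/\eps)$ (Theorem~\ref{thm:main}). This answers the question in
Section~3.2 of \citet{ghadiri}, in the input model of their PTAS.

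\item As by-products, we obtain a purely multiplicative guarantee for the
reconstruction error (Corollary~\ref{cor:loss}) and an FPTAS for tree tensor
network packing (Theorem~\ref{thm:tree}).
\end{enumerate}

\subsection{Related works}

\paragraph{Core shape constraints.}
The closest work is \citet{ghadiri}, and two of their observations lead to our
proof. Their Section~4.1 notes that, if the factor matrices are free, then the
dynamic program of \citet{lawler} for multiple-choice knapsack gives an FPTAS.
Their footnote~2 and Appendix~B note that one can try all $\sum_n I_n^2$ values
of the factor cost. The latter is the simplest earlier route to a PTAS that we
know of. It avoids the case analysis, but still calls \citet{grandoni} for each
value. Our step is to move the factor cost into the state of the dynamic
program, which makes those calls unnecessary.
More recently, \citet{fahrbach} showed that the factor-$N$ guarantee of the
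truncated higher-order singular value decomposition (HOSVD) is tight.
\citet{krishnan} gave a condition under which optimal shapes for the surrogate
loss keep a dimension at full rank.

\paragraph{Approximate dynamic programming.}
Our technique is classical. Rounding profits in a knapsack dynamic program goes
back to \citet{ibarra}. The version used here, which keeps one partial solution
per interval of objective values, is the \emph{interval partitioning} method of
\citet{sahni}. \citet{woeginger} developed a general theory of such schemes.
We borrow the idea from this literature, but do not invoke its theorems.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Notation.}
Let $[n]=\{1,\dots,n\}$. Fix positive integers $I_1,\dots,I_N$, and put
$M=\sum_{n=1}^N I_n$. A \emph{prefix of length $n$} is a tuple
$\br=(R_1,\dots,R_n)\in[I_1]\times\dots\times[I_n]$, and a \emph{core shape} is
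a prefix of length $N$. We write $\one$ for the core shape $(1,\dots,1)$.
The two costs of a prefix are
\[
  \core(\br)=\prod_{k=1}^n R_k
  \qquad\text{and}\qquad
  \fac(\br)=\sum_{k=1}^n I_kR_k .
\]
Empty products equal one and empty sums equal zero.

\paragraph{Tucker decomposition.}
A Tucker decomposition with core shape $\br$ consists of an
$R_1\times\dots\times R_N$ tensor, multiplied along each mode $n$ by an
$I_n\times R_n$ matrix. Its size is $\core(\br)+\fac(\br)$. For
$\X\in\R^{I_1\times\dots\times I_N}$, let $L(\X,\br)$ be the least squared
Frobenius distance from $\X$ to a tensor of this form.

\paragraph{Running times.}
We count arithmetic operations (including floors), comparisons, and array
accesses. For rational inputs, all numbers in our algorithms have polynomial
bit length. In particular, $\core(\br)\le\prod_n I_n\le 2^M$. Our schemes are
therefore fully polynomial in the bit model as well.

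\section{HOSVD Tucker packing}

\subsection{Higher-order singular values}

Let $\sigma^{(n)}_1\ge\dots\ge\sigma^{(n)}_{I_n}$ be the singular values of the
mode-$n$ unfolding of $\X$, padded with zeros if necessary. The
\emph{surrogate loss} of a core shape is
$\SL(\X,\br)=\sum_{n=1}^N\sum_{i>R_n}(\sigma^{(n)}_i)^2$.
The following known bound motivates the packing problem. We use it only for
Corollary~\ref{cor:loss}.

\begin{theorem}[{\citealp[Property~10]{hosvd}; \citealp[Theorem~10.2]{hackbusch}}]
\label{thm:hosvd}
Every tensor $\X$ and core shape $\br$ satisfy
$L(\X,\br)\le\SL(\X,\br)\le N\cdot L(\X,\br)$.
\end{theorem}

\subsection{Tucker packing problem}

Minimizing $\SL$ is the same as maximizing the sum of the squared singular
values that are kept. This is the case $a^{(n)}_i=(\sigma^{(n)}_i)^2$ of the
next problem.

\begin{definition}[{\citealp[Definition~3.5]{ghadiri}}]
An instance of \emph{Tucker packing} consists of sequences
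$a^{(n)}_1\ge\dots\ge a^{(n)}_{I_n}\ge0$, for $n\in[N]$, and a budget $c$.
The task is to choose a core shape $\br$ to
\begin{align*}
  \text{maximize}\quad & f(\br)=\sum_{n=1}^N\sum_{i=1}^{R_n}a^{(n)}_i\\
  \text{subject to}\quad & \core(\br)+\fac(\br)\le c .
\end{align*}
\end{definition}

We assume $c\ge1+M$, since otherwise no shape is feasible. For a prefix $\br$,
we define $f(\br)$ by summing only over the dimensions it contains.
The theorem that we reprove is the following.\footnote{The original statement
points to Problem~(9) of that paper. Its feasible set is to be read as the one
defined by the budget $c$, as in the accompanying algorithm and proof. The
statement also names a particular algorithm, which ours replaces. For
completeness, Appendix~\ref{app:split} recovers the guarantee for that
algorithm too.}

\begin{theorem}[{\citealp[Theorem~4.6]{ghadiri}}]
\label{thm:ptas}
For $0<\eps<1/3$, a $(1-3\eps)$-approximate solution to Tucker packing can be
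computed in time
$O\big((\log_{1+\eps}c+\lceil1/\eps\rceil M)\,M^{O(1/\eps)}\big)$.
\end{theorem}

\begin{remark}
The input lists all $M$ values $a^{(n)}_i$, which is the sense in which
Theorem~\ref{thm:ptas} is a PTAS. The NP-hardness reduction of \citet{ghadiri}
uses a compressed encoding that omits zeros and writes each $I_n$ in binary.
Neither their running time nor ours is polynomial in that compressed length.
\end{remark}

\section{Algorithm}
\label{sec:algorithm}

\subsection{Warm-up: Discarding prefixes}

Suppose two prefixes of the same length have the same factor cost and the same
objective value. Then we only need the one with the smaller core, since any way
of completing the other works at least as well for it. If their objective values
differ by less than $\delta$, then making the same choice loses less than
$\delta$. We make this choice once in each dimension, so we can take $\delta$ to
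be $\eps/N$ times a lower bound on the optimum. The value $f(\one)$ is such a
lower bound.

\subsection{FPTAS for the Tucker packing problem}
\label{sec:fptas}

If $f(\one)=0$, then all the $a^{(n)}_i$ vanish and $\one$ is optimal. We
therefore assume $f(\one)>0$.

\begin{algorithm}[H]
\caption{\texttt{TuckerPackingDP}}
\label{alg:dp}
\textbf{Input:} Tucker packing instance, error $0<\eps<1$
\begin{algorithmic}[1]
\STATE Set $\delta\gets\eps f(\one)/N$, and let $S_0$ contain only the empty prefix
\FOR{$n=1$ to $N$}
  \STATE Give each $\br\in S_{n-1}\times[I_n]$ the \emph{label}
         $\big(\fac(\br),\lfloor f(\br)/\delta\rfloor\big)$
  \STATE Form $S_n$ by keeping, for each label that occurs, one prefix of minimum $\core(\br)$
\ENDFOR
\STATE \textbf{return} a feasible $\br\in S_N$ of maximum $f(\br)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:cover}
For every prefix $\bq$ of length $n$, there is an $\br\in S_n$ with
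\[
  \fac(\br)=\fac(\bq),\qquad
  \core(\br)\le\core(\bq),\qquad
  f(\br)\ge f(\bq)-n\delta .
\]
\end{lemma}

\begin{proof}
We use induction on $n$. For $n=0$, take $\br=\bq$. For $n\ge1$, write
$\bq=(\bq',R)$, and let $\br'\in S_{n-1}$ be the prefix that the induction
hypothesis gives for $\bq'$. Appending $R$ to both $\br'$ and $\bq'$ adds $I_nR$
to their factor costs, multiplies their core costs by $R$, and adds
$\sum_{i\le R}a^{(n)}_i$ to their objective values. Hence
$\bt=(\br',R)\in S_{n-1}\times[I_n]$ satisfies
\[
  \fac(\bt)=\fac(\bq),\qquad
  \core(\bt)\le\core(\bq),\qquad
  f(\bt)\ge f(\bq)-(n-1)\delta .
\]
Let $\br\in S_n$ be the prefix kept for the label of $\bt$. Then
$\fac(\br)=\fac(\bt)$, $\core(\br)\le\core(\bt)$, and $f(\br)>f(\bt)-\delta$,
which completes the induction.
\end{proof}

\begin{theorem}
\label{thm:main}
For $0<\eps<1$, Algorithm~\ref{alg:dp} finds a $(1-\eps)$-approximate solution
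to Tucker packing in time $O(NM^4/\eps)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:cover} to an optimal shape $\br^*$. The resulting
$\br\in S_N$ is feasible because neither of its costs exceeds that of $\br^*$.
Since $f(\one)\le f(\br^*)$, we have
\[
  f(\br)\ge f(\br^*)-N\delta=f(\br^*)-\eps f(\one)\ge(1-\eps)f(\br^*).
\]

For the running time, we count labels. The factor cost of a nonempty prefix is a
positive integer of size at most $\sum_n I_n^2\le M^2$. Its objective value is a
sum of at most $M$ terms $a^{(n)}_i\le a^{(n)}_1\le f(\one)$, so it lies in
$[0,Mf(\one)]$. The number of labels is thus at most
\[
  K=M^2\,(1+NM/\eps).
\]
Store $S_n$ in an array indexed by labels. Each entry holds the two costs, the
objective value, the last coordinate, and a pointer into $S_{n-1}$. With the
partial sums of the input sequences precomputed, round $n$ takes time $O(KI_n)$.
The total is $O(KM)=O(NM^4/\eps)$.
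\end{proof}

Theorem~\ref{thm:ptas} follows, because $1-\eps\ge1-3\eps$ and
$NM^4/\eps\le\lceil1/\eps\rceil M\cdot M^{2/\eps}$ for $\eps<1/3$.

\begin{remark}
Two-dimensional knapsack has no FPTAS unless $\mathrm{P}=\mathrm{NP}$
\citep{gens,korte}. There is no conflict with Theorem~\ref{thm:main}: in that
problem both weights may be exponentially large, whereas here one of the two
costs is at most $M^2$.
\end{remark}

\subsection{Reconstruction error}

Approximating $f$ leads to an additive term $\eps\|\X\|_{\mathrm F}^2$ in the
reconstruction error \citep[Lemma~3.7]{ghadiri}. A different choice of $\delta$
removes this term. We give the details in Appendix~\ref{app:loss}.

\begin{corollary}
\label{cor:loss}
Given the values $\sigma^{(n)}_i$, a budget $c\ge1+M$, and $0<\eps<1$, we can
find in time $O(N^2M^4/\eps)$ a feasible shape $\br$ such that every feasible
shape $\bq$ satisfies
\[
  L(\X,\br)\le\SL(\X,\br)\le(1+\eps)\,\SL(\X,\bq)\le(1+\eps)N\cdot L(\X,\bq).
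\]
\end{corollary}

\section{Tree tensor network decompositions}
\label{sec:tree}

Tree tensor networks have the same feature that we used above: the total size of
all tensors other than the root is polynomial in the length of the input.
The following problem is from Section~5 of \citet{ghadiri}, with the size of the
network counted as in their Theorem~5.4.

\begin{definition}[Tree tensor network packing]
Consider a rooted tree with leaves $[N]$ and an internal root $\rho$. Let $U$ be
the set of non-root nodes, $C_v$ the set of children of $v$, and $P_v$ the
product of $I_n$ over the leaves $n$ in the subtree of $v$. Given a budget $c$
and sequences $a^{(v)}_1\ge\dots\ge a^{(v)}_{P_v}\ge0$ for $v\in U$, choose ranks
$R_v\in[P_v]$ to
\begin{align*}
  \text{maximize}\quad & f(\br)=\sum_{v\in U}\sum_{i=1}^{R_v}a^{(v)}_i\\
  \text{subject to}\quad &
  \prod_{u\in C_\rho}R_u
  +\sum_{v\in U\setminus[N]}R_v\prod_{u\in C_v}R_u
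  +\sum_{v\in[N]}I_vR_v\le c .
\end{align*}
\end{definition}

\begin{theorem}
\label{thm:tree}
Let $W=\sum_{v\in U}P_v$ be the number of input values. For $0<\eps<1$, a
$(1-\eps)$-approximate solution to any feasible instance of tree tensor network
packing can be found in time $O(|U|^3W^6/\eps^2)$.
\end{theorem}

The proof is in Appendix~\ref{app:tree}. For comparison, the grid search of
\citet[Theorem~5.6]{ghadiri} takes time
$O(W+\eps^{-|U|}\prod_{v\in U}(1+\log_2P_v))$. That bound is better when the
tree and $\eps$ are fixed, but it is exponential in $|U|$.

\appendix

\section{Missing analysis from Section~\ref{sec:algorithm}}

Theorems~\ref{thm:ptas} and~\ref{thm:main} do not depend on the appendices.
Below we use the fact that the proof of Lemma~\ref{lem:cover} works for any
$\delta>0$. It also works if line~3 of Algorithm~\ref{alg:dp} uses nonempty sets
$A_n\subseteq[I_n]$ in place of $[I_n]$, provided that
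$\bq\in A_1\times\dots\times A_n$.

\subsection{Proof of Corollary~\ref{cor:loss}}
\label{app:loss}

\begin{proof}
The outer inequalities are Theorem~\ref{thm:hosvd}, so we prove the middle one.
Let $a^{(n)}_i=(\sigma^{(n)}_i)^2$ and $t_n(R)=\sum_{i>R}a^{(n)}_i$. Then
$\SL(\X,\br)=\sum_n t_n(R_n)$, and $\SL(\X,\br)+f(\br)$ is the same for all core
shapes. First consider the shape whose $n$-th coordinate is the least
$R\in[I_n]$ with $t_n(R)=0$. If it is feasible, return it. Otherwise, since the
costs are monotone, every feasible shape has positive surrogate loss.

For each of the at most $M$ positive values $\tau$ among the $t_n(R)$, compute
$S_N$ with
\[
  \delta=\eps\tau/N
  \qquad\text{and}\qquad
  A_n=\{R\in[I_n]:t_n(R)\le\tau\}.
\]
Note that $I_n\in A_n$. Return the best feasible shape found in any run.
In one run, the objective values of the prefixes of length $n$ lie in an interval
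of length $n\tau$. Each round therefore has $O(M^2N^2/\eps)$ labels, and all runs
together take time $O(N^2M^4/\eps)$.

Now let $\bq=(Q_1,\dots,Q_N)$ be feasible, and consider the run with
$\tau=\max_n t_n(Q_n)$. We have $0<\tau\le\SL(\X,\bq)$ and $Q_n\in A_n$ for all
$n$. Lemma~\ref{lem:cover} gives a feasible $\br\in S_N$ with
$\SL(\X,\br)\le\SL(\X,\bq)+\eps\tau\le(1+\eps)\SL(\X,\bq)$.
\end{proof}

\subsection{The budget-splitting algorithm}
\label{app:split}

Algorithm~2 of \citet{ghadiri} takes a $(1-\eps)$-approximate maximizer of $f$
under each satisfiable system of constraints below, and returns the best one:
\begin{enumerate}
\item[(a)] $\fac(\br)\le b$, $\core(\br)\le c-b$, and
$\max_nR_n\le\lceil1/\eps\rceil$, for each $b\in[\lceil1/\eps\rceil M]$;
\item[(b)] $\core(\br)\le b$ and $\fac(\br)\le c-b$, for each
$b=(1+\eps)^k\le c$ with $k\in\mathbb{Z}_{\ge0}$.
\end{enumerate}
Lemma~\ref{lem:cover} can replace the matroid PTAS in its analysis. The second
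paragraph of the proof below condenses the argument of \citet{ghadiri}.

\begin{proposition}
This algorithm has the approximation ratio in Theorem~\ref{thm:ptas}, and it can
be implemented within the time stated there.
\end{proposition}

\begin{proof}
The cases $M=1$ and $f(\one)=0$ are trivial. Otherwise, compute $S_N$ with
$\delta=\eps f(\one)/N$ twice, using $A_n=[\min(I_n,\lceil1/\eps\rceil)]$ for (a)
and $A_n=[I_n]$ for (b). Since $N\delta\le\eps f(\bq)$ for every shape $\bq$,
Lemma~\ref{lem:cover} shows that one scan of the appropriate list solves any
subproblem to within a factor of $1-\eps$. There are at most
$\lceil1/\eps\rceil M+\log_{1+\eps}c+1$ subproblems. Building or scanning a list
takes time $O(M^5/\eps)$, which is $M^{O(1/\eps)}$ because
$1/\eps\le M^{1/\eps}$.

Every solution of a subproblem respects the budget $c$. Let $\br^*$ be optimal.
If all $R^*_n\le\lceil1/\eps\rceil$, then $\br^*$ satisfies (a) with
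$b=\fac(\br^*)$, and we are done. Otherwise, some coordinate $R$ of $\br^*$
exceeds $1/\eps$. Form $\bq$ by lowering it to
$\lfloor R/(1+\eps)\rfloor\ge(1-\eps)R-1\ge(1-2\eps)R>0$.
The sequences are non-increasing, so $f(\bq)\ge(1-2\eps)f(\br^*)$. Let $b$ be the
largest power of $1+\eps$ that is at most $\core(\br^*)$. Then
$\core(\bq)\le\core(\br^*)/(1+\eps)<b$ and $\fac(\bq)\le\fac(\br^*)\le c-b$.
Thus $\bq$ satisfies (b), and the output has value at least
$(1-\eps)(1-2\eps)f(\br^*)\ge(1-3\eps)f(\br^*)$.
\end{proof}

\section{Missing analysis from Section~\ref{sec:tree}}
\label{app:tree}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Let $\one$ assign rank one to every node of $U$. As before, we may assume
$f(\one)>0$. Set $\delta=\eps f(\one)/(2|U|)$.

For a nonempty set $B$ of siblings, a \emph{partial solution for $B$} assigns
ranks to all nodes in the subtrees rooted in $B$. For such an $\br$, let $f(\br)$
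be the objective summed over these nodes, and let $\core(\br)=\prod_{v\in B}R_v$.
Let $\fac(\br)$ be the total size of the tensors at these nodes, where the size
is $I_vR_v$ at a leaf and $R_v\prod_{u\in C_v}R_u$ otherwise. This size is at
most $P_v^2$, so $\fac(\br)\in[W^2]$. Also $0\le f(\br)\le Wf(\one)$. The labels
of Algorithm~\ref{alg:dp} therefore take at most $K=W^2(1+2|U|W/\eps)$ values.

We build lists of partial solutions from the leaves upward with three operations.
After each one, we keep only one solution of minimum core cost for each label.
\begin{enumerate}
\item \emph{Start.} For a leaf $v$, list all $R_v\in[I_v]$.
\item \emph{Merge.} Given the lists for two disjoint sets of children of a node,
form all pairs. The values of $\fac$ and $f$ add, and the values of $\core$
multiply.
\item \emph{Extend.} Given the list for $C_v$, where $v\ne\rho$, append each
$R_v\in[P_v]$ to get a list for $\{v\}$. The new factor cost is
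$\fac(\br)+R_v\core(\br)$, the new core cost is $R_v$, and $f$ increases by
$\sum_{i\le R_v}a^{(v)}_i$.
\end{enumerate}
We reach the list for $C_\rho$ after $|U|$ starts and extensions and fewer than
$|U|$ merges.

Suppose a list was built with $j$ operations in total. We claim that, for each
partial solution $\bq$ on the same nodes, it contains an $\br$ with
\[
  \fac(\br)\le\fac(\bq),\qquad
  \core(\br)\le\core(\bq),\qquad
  f(\br)\ge f(\bq)-j\delta .
\]
Indeed, use induction to replace the restriction of $\bq$ to each input of the
last operation by a member of that input list. (A start has no inputs, and $\bq$
is left unchanged.) The result $\bt$ is generated by the operation. The new costs
are non-decreasing functions of the old costs, so neither cost of $\bt$ exceeds
that of $\bq$. The losses in $f$ add, so $f(\bt)\ge f(\bq)-(j-1)\delta$. The
solution kept for the label of $\bt$ proves the claim.

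For $B=C_\rho$, the size of the network is $\core(\br)+\fac(\br)$, and
$j\delta\le\eps f(\one)$. The best feasible member of the final list is thus a
$(1-\eps)$-approximation. Each operation generates at most $K^2$ solutions, each
in constant time using pointers. The running time is
$O(|U|K^2)=O(|U|^3W^6/\eps^2)$.
\end{proof}

\end{document}
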